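# Consistent equality tests of covariance matrices with arbitrary eigenstructures in the high-dimension, low-sample-size context

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the equality of two covariance matrices when the dimension diverges and the sample sizes stay fixed. Ishii, Yata and Aoshima gave a test that has asymptotically correct size in this regime when one eigenvalue dominates the others. We remove all conditions on the eigenvalues and determine which alternatives can be detected. To this end we introduce explicit separation indices $D_1\le D_2\le\cdots$ of the two matrices. With $k+1$ observations from each Gaussian population, our test has exact size, and its power tends to one at every level if and only if $D_k\to\infty$. The same criterion holds for a wide class of non-Gaussian populations. Conversely, no invariant test with sample sizes $n_1,n_2$ is consistent unless $D_{n_1+n_2-2}\to\infty$. Hence, with fewer than twice as many observations, one test detects every Gaussian alternative that any invariant test can detect. We also give the detection boundary in spiked models.

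## 1. Introduction

In genomic and imaging studies, tens of thousands of variables are often measured on a handful of subjects. Such high-dimension, low-sample-size (HDLSS) data are naturally studied by letting the dimension $d$ diverge with the sample sizes fixed, as in Hall et al. (2005). Yata and Aoshima (2010, 2012) developed two ways of removing high-dimensional noise from sample eigenvalues, the *cross-data-matrix (CDM) methodology* and the *noise-reduction (NR) methodology*.

The theory for most equality tests of covariance matrices requires diverging sample sizes. See Li and Chen (2012), Cai et al. (2013) and, for work allowing spiked eigenvalues, Ishii et al. (2019), Lam et al. (2025) and Wang (2026). The same is true of the eigenvalue and eigenvector tests of Xu et al. (2026). For fixed sample sizes, Biswas and Ghosh (2014) and Li (2018) detected differences of scale from interpoint distances, and Zhu and Shao (2021) described the limitations of several distance-based tests. These results assume that the distances concentrate. The closest work is Theorem 4.2 of Ishii et al. (2016). It gives an $F$ null limit for an NR statistic, $F_3$, when there is a single dominant eigenvalue. To our knowledge, no criterion for consistency with fixed sample sizes is available for general covariance matrices.

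Suppose that $X_i=[x_{1(i)},\dots,x_{n_i(i)}]$, $i=1,2$, are independent data matrices. The columns of $X_i$ are i.i.d. from a population $\pi_i$ with unknown mean $\mu_i$ and covariance matrix $\Sigma_i\ge0$. We test
$$H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_a:\Sigma_1\ne\Sigma_2 .$$
Let $\nu_i=n_i-1\ge1$ and $N=\nu_1+\nu_2$, and assume $d\ge N$. We write $\lambda_j(A)$ and $s_j(A)$ for the $j$-th largest eigenvalue and singular value, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. For fixed sample sizes, the assumptions of Ishii et al. (2016) on each $\pi_i$ read as follows:

- **(A-i)** The first principal component (PC) score is Gaussian.
- **(A-ii)** $\sum_{s\ge2}\lambda_s(\Sigma_i)^2=o\{\lambda_1(\Sigma_i)^2\}$.
- **(A-iii)** The sum of the squares of the other PC scores has variance $o\{\lambda_1(\Sigma_i)^2\}$.

Fix an integer $k\ge1$. We work under either of the following assumptions, which allow arbitrary $\Sigma_1$ and $\Sigma_2$:

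- **(G)** Both populations are Gaussian, and $n_1,n_2\ge k+1$.
- **(NG)** $n_1,n_2\ge2k+2$, and for a constant $K$ each $\pi_i$ satisfies:
  - **(B-i)** $a^Tx_{1(i)}$ has a density bounded by $K$ whenever $a^T\Sigma_ia=1$;
  - **(B-ii)** $\mathrm{Var}\{\|\Pi(x_{1(i)}-\mu_i)\|^2\}\le K\|\Pi\Sigma_i\Pi\|_F^2$ for every orthogonal projection $\Pi$ of corank less than $2k$.

Gaussian populations satisfy (B-i) and (B-ii) with $K=2$, for projections of any corank. The two conditions also hold for linear images of independent standardized variables with uniformly bounded densities and fourth moments. For (B-i), see Rudelson and Vershynin (2015).

In Section 2, we define the index $D_k$ and a statistic of the same order. In Section 3, we calibrate the statistic and obtain its size and power. In Section 4, we show that divergence of the index is necessary for any invariant test. In Section 5, we treat spiked models and compare the test with $F_3$. All proofs are in the Appendix.

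## 2. Separation index and its estimation

### 2.1. Separation index

Let $\Sigma=(\Sigma_1+\Sigma_2)/2$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $h_1,\dots,h_d$. Put
$$\tau_j=\Big(\sum_{s\ge j}\lambda_s^2\Big)^{1/2},\qquad \omega_j=\Big(\sum_{s\ge j}\lambda_s(\Sigma_1\Sigma_2)\Big)^{1/2},\qquad \kappa_{j(i)}=\sum_{s\ge j}\lambda_s(\Sigma_i),$$
and $\Delta_j=|\kappa_{j(1)}-\kappa_{j(2)}|$. We define
$$D_k=\max_{1\le j\le k}\frac{\tau_j+\Delta_j}{\omega_j},\tag{2.1}$$
with $0/0=1$ and $x/0=\infty$ for $x>0$.

Bhatia and Kittaneh (1990) proved that $s_j(\Sigma_1^{1/2}\Sigma_2^{1/2})\le\lambda_j$. Thus $\omega_j\le\tau_j$ and $D_k\ge1$. Under $H_0$, $D_k=1$. The $j$-th ratio compares the populations after $j-1$ leading components are discarded. It is large when the remaining parts overlap little, or when their traces differ by much more than $\omega_j$.

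### 2.2. Estimation by the pooled dual matrix

Let $Q_i$ be an $n_i\times\nu_i$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^T$. Put $Y_i=X_iQ_i$, $Y=[Y_1,Y_2]$ and $G=Y^TY$, with blocks $G_{ii'}=Y_i^TY_{i'}$. For $j\le k$, define
$$\sigma_j(G)=s_j(G_{12}),\qquad g_j(G)=\min_{b\in\mathbb R}s_j(G-bI)=\frac12\min_{1\le a\le j}\{\lambda_a(G)-\lambda_{N-j+a}(G)\}.$$
The first quantity adapts the CDM idea to two populations. The second removes a scalar noise level, in the spirit of the NR methodology. Neither depends on the choice of $Q_i$. Since $G_{12}$ is a submatrix of $G-bI$, we have $\sigma_j\le g_j$. Our statistic is
$$T_k=T_k(G)=\max_{1\le j\le k}\frac{g_j(G)}{\sigma_j(G)}.\tag{2.2}$$

Hereafter, $c$ and $C$ are positive constants that depend only on $(n_1,n_2,K)$ and may differ between occurrences. For nonnegative random variables, $A\lesssim B$ means that
$$P(A>tB)\le Ct^{-c}\quad\text{for all }t>0.$$
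This relation is transitive and is preserved by sums and products of boundedly many terms.

**Proposition 2.1.** *Under (B-i), it holds that $\omega_j\lesssim\sigma_j(G)\lesssim\omega_j$ for $j\le\min(\nu_1,\nu_2)$.*

**Proposition 2.2.** *Under (G) or (NG), it holds that $\tau_j+\Delta_j\lesssim g_j(G)\lesssim\tau_j+\Delta_j$ for $j\le k$.*

Together, these determine the order of $T_k$ uniformly in the dimension and the covariance matrices.

**Theorem 2.1.** *Under (G) or (NG), for all $d$, $\Sigma_1$, $\Sigma_2$ and $t\ge1$,*
$$P(D_k/t\le T_k\le tD_k)\ge1-Ct^{-c}.$$

## 3. Equality test of two covariance matrices

### 3.1. Test procedure and its size

We calibrate $T_k$ by random rotations, a standard device for Gaussian samples (Langsrud, 2005). Let $O$ be a Haar-distributed $N\times N$ orthogonal matrix, independent of the data. Put
$$p_k=p_k(G)=P_O\{T_k(O^TGO)\ge T_k(G)\}.$$
For $\alpha\in(0,1)$, the test is
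$$\text{reject }H_0\iff p_k\le\alpha.\tag{3.1}$$
Once $G$ is computed, simulating $p_k$ involves only $N\times N$ matrices.

**Lemma 3.1.** *Let $k\le\min(\nu_1,\nu_2)$. For every fixed symmetric $G$,*
$$c\,T_k(G)^{-C}\le p_k(G)\le C\,T_k(G)^{-c}.$$
*If $G$ is not a multiple of $I$, then $T_k(O^TGO)$ is almost surely finite and has a continuous distribution.*

**Theorem 3.1.** *Assume $H_0$ with $\Sigma\ne0$.*

*(i) Under (G), $p_k$ is exactly uniform on $(0,1)$ for every $d$ and $\Sigma$.*

*(ii) Under (A-i) to (A-iii) alone, $p_1$ converges in distribution to the uniform law as $d\to\infty$.*

### 3.2. Power of the test

The next theorem bounds the rejection probability from both sides.

**Theorem 3.2.** *Under (G) or (NG), for all $d$, $\Sigma_1$, $\Sigma_2$ and $\alpha\in(0,1)$,*
$$1-C\alpha^{-C}D_k^{-c}\ \le\ P(p_k\le\alpha)\ \le\ C\alpha^cD_k^{C}.\tag{3.2}$$
*In particular, as $d\to\infty$ with $n_1,n_2,K$ fixed, the power of (3.1) tends to one for every $\alpha$ if and only if $D_k\to\infty$.*

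**Remark 3.1.** Under (NG) and $H_0$, (3.2) bounds the size by $C\alpha^c$, even when the two populations have different higher moments. If $D_k\to\infty$ under the alternative and $\alpha\to0$ slowly enough, both error probabilities therefore tend to zero.

## 4. Necessary and sufficient condition for consistency

In this section the populations are Gaussian. The *size* of a test is the supremum of its rejection probability over all means and all $\Sigma_1=\Sigma_2$. A sequence of tests is *consistent* against a sequence of alternatives if its size tends to zero and its power tends to one.

A test is *invariant* if it is unchanged by translating either sample and by applying a common orthogonal transformation to $\mathbb R^d$. Equivalently, it is a function of $G$. The test (3.1), the $F_3$ test and the test of Li and Chen (2012) are invariant.

### 4.1. A bound on the power of any test

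The upper bound in (3.2) extends to all tests, including those built with knowledge of the alternative, once $D_k$ is replaced by $D_N$.

**Theorem 4.1.** *For every test of size at most $\alpha\in(0,1)$ and every $(\Sigma_1,\Sigma_2)$, there are mean vectors and an orthogonal matrix $U$ such that the power at $(U\Sigma_1U^T,U\Sigma_2U^T)$ is at most*
$$C\alpha^cD_N^{C}.$$
*For an invariant test, this bound holds at $(\Sigma_1,\Sigma_2)$ itself.*

Combining this with Section 3 gives our main conclusion.

**Corollary 4.1.** *Consider any sequence of pairs $(\Sigma_1,\Sigma_2)$ with $d\to\infty$.*

*(i) A consistent invariant test exists for some fixed sample sizes if and only if $D_k\to\infty$ for some fixed $k$.*

*(ii) Suppose that some invariant test is consistent with sample sizes $(n_1,n_2)$. Then (3.1), with $k=n_1+n_2-2$ and $k+1$ observations from each population, has power tending to one at every level.*

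*(iii) If $D_N$ is bounded, every invariant test whose size tends to zero has power tending to zero.*

### 4.2. Sharpness of the sample sizes

**Proposition 4.1.** *Fix $n_1,n_2\ge2$ and let $d\to\infty$.*

*(i) There are alternatives with $D_{N-1}$ bounded against which an invariant test has size zero and power one.*

*(ii) If $\min(n_1,n_2)\le k$, there are alternatives with $D_k=\infty$ against which no invariant test is consistent.*

*(iii) There is a family of alternatives, each admitting an invariant test of size zero and power one, such that no single sequence of valid invariant p-values tends to zero in probability under all of them.*

By (i), $D_N$ cannot be replaced by $D_{N-1}$ in Theorem 4.1. By (ii), the sample sizes in (G) are the smallest that allow detection of all alternatives with $D_k\to\infty$. By (iii), some increase in the sample sizes is unavoidable in Corollary 4.1(ii).

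## 5. Spiked models and discussions

### 5.1. Detection boundary

Fix $m\ge1$. Put
$$\lambda_*=\max_i\lambda_1(\Sigma_i),\qquad \delta=\sum_{i=1}^2\Big\{\sum_{s>m}\lambda_s(\Sigma_i)^2\Big\}^{1/2}.$$
Assume that $\liminf\lambda_m(\Sigma_i)/\lambda_*>0$ for $i=1,2$, and that $0<\delta=o(\lambda_*)$. Let $\theta$ be the largest principal angle between the two leading $m$-dimensional eigenspaces, and put
$$\eta=\frac{\lambda_*\sin^2\theta+\Delta_{m+1}}{\delta}.$$

**Corollary 5.1.** *(i) Let $k=m+1$ and assume (G) or (NG). If $\eta\to\infty$, the power of (3.1) tends to one at every level.*

*(ii) Suppose that the populations are Gaussian and that all $\lambda_s(\Sigma_i)$, $s>m$, lie in a fixed compact subset of $(0,\infty)$. If $\eta$ is bounded, no invariant test is consistent for any fixed sample sizes.*

### 5.2. Comparison with the $F_3$ test

Take Gaussian populations with $m=1$ and $\lambda_1(\Sigma_1)=\lambda_1(\Sigma_2)=d^{3/4}$, the other eigenvalues being bounded away from zero and infinity. Suppose that $\theta\to0$ and $\kappa_{2(1)}/\kappa_{2(2)}\to1$. By Lemmas 2.1 and 4.1 and Corollary 4.1 of Ishii et al. (2016), $F_3$ keeps its null limit, so its power tends to $\alpha$. In contrast, with three observations per group and $k=2$, the power of (3.1) tends to one as soon as
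$$d^{1/8}\theta\to\infty\qquad\text{or}\qquad d^{1/2}\,|\kappa_{2(1)}/\kappa_{2(2)}-1|\to\infty.$$
By Corollary 5.1(ii), no invariant test with fixed sample sizes improves these rates.

**Remark 5.1.** The results have three limitations. First, (B-i) and (B-ii) are not implied by (A-i) to (A-iii), and under (NG) we bound the size without identifying it. Second, Theorem 4.1 does not exclude gains from sparsity in a known coordinate system. Third, we do not claim that doubling is the smallest possible increase in Corollary 4.1(ii) among all procedures.

## Appendix A

Put $\tau_{j(i)}=\{\sum_{s\ge j}\lambda_s(\Sigma_i)^2\}^{1/2}$. Since $\Sigma_i\le2\Sigma$, we have $\tau_{j(i)}\le2\tau_j$. Let $\Pi_m$ be the projection onto the span of $\{h_s:s\ge m\}$.

We use Theorem 8 of Carbery and Wright (2001) in the following form. If $f$ is a polynomial of degree at most $m$ in a Gaussian vector of any dimension, then
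$$P\{|f|<\varepsilon(Ef^2)^{1/2}\}\le C_0m\varepsilon^{1/m}\tag{CW}$$
for an absolute constant $C_0$. Thus $(Ef^2)^{1/2}\lesssim|f|$ when the degree is bounded.

**Lemma A.1.** *Under (B-i), if $f$ is affine in each observation separately, then $(Ef^2)^{1/2}\lesssim|f|$.*

*Proof.* First let $f=b+v\xi$, where $b^2+v^2=1$, $v\ge0$, and $\xi$ is standardized with density at most $K$. Let $\varepsilon\le1/8$. If $v\ge\varepsilon^{1/3}$, then $P(|f|<\varepsilon)\le2K\varepsilon^{2/3}$. Otherwise $|b|-\varepsilon\ge1/2$, and Chebyshev's inequality gives the bound $4\varepsilon^{2/3}$.

In general, let $V_l$ be the conditional mean of $f^2$ given the first $l$ observations. Condition on the first $l-1$. Then $V_l$ is a nonnegative quadratic polynomial in the $l$-th observation, so $V_l=\sum_rf_r^2$ with each $f_r$ affine. The conditional means $w_r$ of $f_r^2$ sum to $V_{l-1}$. If $V_l<\varepsilon^2V_{l-1}/2$, then
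$$\sum_rw_r1\{f_r^2<\varepsilon^2w_r\}>V_{l-1}/2.$$
By Markov's inequality, this has probability at most $C\varepsilon^{2/3}$. Hence $V_{l-1}\lesssim V_l$, and iteration gives the result. □

**Lemma A.2.** *If the columns of $V=[v_1,\dots,v_j]$ are independent, with arbitrary means and covariance matrices $A_1,\dots,A_j$, then*
$$E\det(V^TV)\ge\prod_{a\le j}\sum_{s\ge a}\lambda_s(A_a).$$

*Proof.* The determinant is the product of the squared distances of $v_a$ from the span of its predecessors. Given the predecessors, the $a$-th factor has mean at least $\mathrm{tr}(\Pi A_a)$ for a projection $\Pi$ of corank less than $a$. This is at least $\sum_{s\ge a}\lambda_s(A_a)$. □

**Lemma A.3.** *For a projection $\Pi$ to which (B-ii) applies,*
$$E\|Y_i^T\Pi Y_i-\mathrm{tr}(\Pi\Sigma_i)I\|_F^2\le C\|\Pi\Sigma_i\Pi\|_F^2.\tag{A.1}$$
*Put $L_m=Y^T(I-\Pi_m)Y$ and $J_j=\mathrm{diag}(\kappa_{j(1)}I_{\nu_1},\kappa_{j(2)}I_{\nu_2})$. If $j\le m\le N+1$ and (B-ii) applies to $\Pi_m$, then*
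$$\|G-L_m-J_j\|\lesssim\tau_m+\tau_{j(1)}+\tau_{j(2)}.\tag{A.2}$$

*Proof.* We may take $\mu_i=0$. The entries of $X_i^T\Pi X_i-\mathrm{tr}(\Pi\Sigma_i)I$ have mean zero. The off-diagonal entries have variance $\|\Pi\Sigma_i\Pi\|_F^2$, and (B-ii) covers the diagonal. This gives (A.1).

For $\Pi=\Pi_m$, we have $\|\Pi\Sigma_i\Pi\|_F\le2\tau_m$ and
$$E\|Y_1^T\Pi Y_2\|_F^2=\nu_1\nu_2\,\mathrm{tr}(\Pi\Sigma_1\Pi\Sigma_2)\le C\tau_m^2.$$
By interlacing and $\|\Pi_m\Sigma_i\Pi_m\|\le2\lambda_m$,
$$\kappa_{j(i)}-m\tau_{j(i)}\le\kappa_{m(i)}\le\mathrm{tr}(\Pi_m\Sigma_i)\le\kappa_{j(i)}+2j\tau_m.\tag{A.3}$$
Markov's inequality now gives (A.2). □

***Proof of Proposition 2.1.*** Write $Y_i=\Sigma_i^{1/2}Z_i$, where $Z_1,Z_2$ are independent and their columns are centered with covariance at most $I$. Split $\Sigma_1^{1/2}\Sigma_2^{1/2}=M_0+M_1$, with $\mathrm{rank}\,M_0<j$ and $\|M_1\|_F=\omega_j$. Then $\sigma_j\le\|Z_1^TM_1Z_2\|_F$, whose second moment is at most $\nu_1\nu_2\omega_j^2$. Thus $\sigma_j\lesssim\omega_j$.

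Let $V_i$ have columns $x_{a(i)}-x_{n_i(i)}$, $a\le j$, and put $f=\det(V_1^TV_2)$. Each observation enters $V_1^TV_2$ through a matrix of rank at most one, so $f$ is affine in each. Condition on the last observation of each sample. Lemma A.2, applied to $V_2^TV_1$ given $V_2$ and then to $\Sigma_1^{1/2}V_2$, gives
$$Ef^2\ge E\det(V_2^T\Sigma_1V_2)\ge\omega_1^2\cdots\omega_j^2.$$
Also $V_i=Y_iB_i$ with $\|B_i\|\le C$, so $|f|\le C\sigma_1\cdots\sigma_j$. By Lemma A.1,
$$\omega_1\cdots\omega_j\lesssim\sigma_1\cdots\sigma_j\lesssim\omega_1\cdots\omega_{j-1}\sigma_j.$$
If $\omega_j>0$, divide by $\omega_1\cdots\omega_{j-1}$. Otherwise the lower bound is trivial. □

***Proof of Proposition 2.2.*** Since $\mathrm{rank}\,L_j<j$, (A.2) with $m=j$ gives
$$g_j\le s_j(G-\kappa_{j(1)}I)\lesssim\tau_j+\Delta_j.$$
For the lower bound, let $b$ attain the minimum in the definition of $g_j$. We first show that
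$$\tau_{j(i)}+|b-\kappa_{j(i)}|\lesssim g_j,\qquad i=1,2.\tag{A.4}$$

*Case (G).* The columns of $Y$ are independent, and those of $Y_i$ are $N_d(0,\Sigma_i)$. Let $A_i$ be the leading $j\times j$ submatrix of $G_{ii}$. We claim that, uniformly in fixed $x\in\mathbb R$,
$$\tau_{j(i)}+|x-\kappa_{j(i)}|\lesssim s_j(A_i-xI).\tag{A.5}$$
Assume the left side is positive. Then $x\neq0$ or $\mathrm{rank}\,\Sigma_i\ge j$. In either case the principal minors of $A_i-xI$ are nonzero polynomials in Gaussian variables, so they are almost surely nonzero.

Put $M=(A_i-xI)^{-1}$, and write the first column of $Y_i$ as $\Sigma_i^{1/2}z$ with $z$ standard Gaussian. The Schur complement formula gives $1/M_{11}=z^TBz-x$. Here $B$ is symmetric, independent of $z$, and differs from $\Sigma_i$ by a matrix of rank less than $j$. Hence $\|B\|_F\ge\tau_{j(i)}$.

Let $\Sigma_i'$ be $\Sigma_i$ with its $j-1$ largest eigenvalues set to zero. Then $B-\Sigma_i'$ has rank less than $2j$ and Frobenius norm at most $2\|B\|_F$. Therefore $|\mathrm{tr}B-\kappa_{j(i)}|\le C\|B\|_F$. Since
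$$E\{(z^TBz-x)^2\mid B\}=2\|B\|_F^2+(\mathrm{tr}B-x)^2,$$
(CW) shows that the left side of (A.5) is $\lesssim1/|M_{11}|$.

The law of $M$ is orthogonally invariant. Thus $(\|M\|,M_{11})$ has the law of $(\|M\|,\xi^TM\xi/\|\xi\|^2)$ for an independent $\xi\sim N_j(0,I)$. By (CW), $\|M\|\lesssim|M_{11}|$. As $1/\|M\|=s_j(A_i-xI)$, (A.5) follows.

Now $s_j(A_i-bI)\le g_j$, so $A_i$ has an eigenvalue $b_i$ with $|b_i-b|\le g_j$. Condition on $A_2$, and apply (A.5) for $i=1$ at each of the $j$ eigenvalues of $A_2$. A union bound gives
$$\tau_{j(1)}+|b_2-\kappa_{j(1)}|\lesssim|b_1-b_2|\le2g_j.$$
This proves (A.4) for $i=1$. The case $i=2$ is symmetric.

*Case (NG).* Take two disjoint groups of $j+1$ observations from sample $i$. Their cross matrix, formed in the same way as $G_{12}$, equals $B_1^T(G_{ii}-bI)B_2$, where $[B_1,B_2]$ has orthonormal columns. Its $j$-th singular value is at most $g_j$. Proposition 2.1, with both populations equal to $\pi_i$, gives $\tau_{j(i)}\lesssim g_j$.

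At most $j-1$ eigenvalues of $G_{ii}$ lie outside $[b-g_j,b+g_j]$. Since $\nu_i\ge2j-1$, $\lambda_j(G_{ii})$ lies inside. Apply (A.1) to the projection that removes the first $j-1$ eigenvectors of $\Sigma_i$. Weyl's inequality then gives $|\lambda_j(G_{ii})-\kappa_{j(i)}|\lesssim\tau_{j(i)}$, and (A.4) follows.

*Both cases.* By (A.4), $\Delta_j\lesssim g_j$. Weyl's inequality $2\lambda_{2s-1}\le\lambda_s(\Sigma_1)+\lambda_s(\Sigma_2)$ gives
$$\tau_{2j}\le\tau_{j(1)}+\tau_{j(2)}\lesssim g_j.$$
As $\tau_j\le j\lambda_j+\tau_{2j}$, it remains to show that $\lambda_j\lesssim g_j$ when $\lambda_j>0$.

By (A.2) and (A.4), $\|G-bI-L_{2j}\|\lesssim g_j$, so $\lambda_j(L_{2j})\lesssim g_j$. Put $\Gamma=[\lambda_1^{-1/2}h_1,\dots,\lambda_j^{-1/2}h_j]^T$. Then $\lambda_j(L_{2j})\ge\lambda_js_j(\Gamma Y)^2$ and $\|\Gamma Y\|\lesssim1$.

Choose labels $i_1,\dots,i_j$ independently and uniformly from $\{1,2\}$. Let $f$ be the determinant with columns $\Gamma(x_{a(i_a)}-x_{n_{i_a}(i_a)})$, $a\le j$. Given the last observation of each sample, these columns are independent with covariance at least $\Gamma\Sigma\Gamma^T=I$. By Lemma A.2, $Ef^2\ge1$, and so this also holds for some fixed labels. For those labels, Lemma A.1 gives
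$$1\lesssim|f|\le C\|\Gamma Y\|^{j-1}s_j(\Gamma Y).$$
Hence $1\lesssim s_j(\Gamma Y)$ and $\lambda_j\lesssim g_j$. □

***Proof of Theorem 2.1.*** Divide the bounds in Propositions 2.1 and 2.2, and take a union bound over $j\le k$. The propositions also show that each sample quantity is almost surely zero or almost surely positive according as its population counterpart is. This covers the cases $0/0$ and $x/0$. □

***Proof of Lemma 3.1.*** Let $G$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. Fix $j\le k$. Let $f(O)$ be the leading $j\times j$ minor of $(O^TGO)_{12}$. Taking columns $a$ and $\nu_1+a$ of $O$ to be $(u_a\pm u_{N-j+a})/\sqrt2$, $a\le j$, gives
$$\sup|f|\ge2^{-j}\prod_{a\le j}(\ell_a-\ell_{N-j+a}).$$
Choose $b\in[\ell_{N-j+1},\ell_j]$. For some $r$, the $j$ eigenvalues farthest from $b$ are the top $r$ and the bottom $j-r$. Each pair $(\ell_a,\ell_{N-j+a})$ contains one of them and encloses $b$. Hence
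$$\sup|f|\ge2^{-j}\prod_{a\le j}s_a(G-bI)\ge2^{-j}g_1\cdots g_j.$$
Polynomials of degree at most $2j$ on the orthogonal group form a finite-dimensional space. By equivalence of norms, $(Ef^2)^{1/2}\ge c\sup|f|$.

Generate the $2j$ relevant columns of $O$ from the QR decomposition of an $N\times2j$ standard Gaussian matrix $[U,V]$, where $U$ and $V$ have $j$ columns each. The triangular factor is independent of these columns. Denote its diagonal blocks by $R_1,R_2$. The polynomial
$$q=\det\big[U^TG\{\det(U^TU)V-U\,\mathrm{adj}(U^TU)\,U^TV\}\big]$$
equals $f(O)\zeta$, where $\zeta=(\det R_1)^{2j+1}\det R_2$ has a law depending only on $(N,j)$. Thus $Eq^2=Ef^2\,E\zeta^2$ and $\zeta\lesssim1$. By (CW), $(Ef^2)^{1/2}\lesssim|f|$. Consequently,
$$g_1\cdots g_j\lesssim|f(O)|\le g_1\cdots g_{j-1}\,\sigma_j(O^TGO).$$
Since $g_j$ is rotation invariant, $T_k(O^TGO)\lesssim1$. This gives finiteness and the upper bound on $p_k$.

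If $G$ is a multiple of $I$, then $T_k=p_k=1$. Otherwise $g_1>0$. Let $O_0$ diagonalize $G$. Subtracting the scalar matrix that attains $g_1$ shows that
$$\sigma_1(O^TGO)\le2g_1\|O-O_0\|.$$
Hence $p_k\ge P_O\{\|O-O_0\|\le1/(2T_k)\}\ge cT_k^{-N^2}$.

Finally, fix $v>0$ and put $B=(O^TGO)_{12}$. The polynomial $\det(BB^T-v^2I)$ is nonzero at every diagonalizing $O$, and both components of the orthogonal group contain such a point. By analyticity it vanishes only on a null set. So $g_j/\sigma_j(O^TGO)$ has no atom when $g_j>0$. Indices with $g_j=0$ contribute the value one and do not affect the maximum. □

***Proof of Theorem 3.1.*** (i) The columns of $Y$ are i.i.d. $N_d(0,\Sigma)$, so $G$ and $O^TGO$ have the same law. Also $G_{12}\ne0$ almost surely. Given $G$, $p_k(O^TGO)$ is the survival function of $T_k(O^TGO)$ evaluated at that variable. It is uniform by Lemma 3.1.

(ii) The entrywise moment calculation in Lemma A.3, with (A-ii) and (A-iii), gives
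$$(G-\kappa_{2(1)}I)/\lambda_1=ww^T+o_p(1),$$
where $w\sim N_N(0,I)$ by (A-i). The function $p_1$ is unchanged by $G\mapsto aG+bI$, $a>0$. By Lemma 3.1 and dominated convergence, it is continuous wherever $G_{12}\neq0$. Thus $p_1(G)$ converges in law to $p_1(ww^T)$, which is uniform by the argument for (i). □

***Proof of Theorem 3.2.*** By Lemma 3.1, $p_k>\alpha$ implies $T_k\le C\alpha^{-C}$, and $p_k\le\alpha$ implies $T_k\ge c\alpha^{-c}$. Theorem 2.1 gives (3.2). If $D_k\to\infty$, the lower bound tends to one. If $D_k$ is bounded along a subsequence, the upper bound stays below $1/2$ there for a small fixed $\alpha$. □

***Proof of Theorem 4.1.*** Assume $D=D_N<\infty$. We show that for every $t\ge t_0=t_0(N)\ge1$ there is a covariance matrix $\Sigma_0$ such that
$$E_1\psi(G)\le Ct^{-c}+C(tD)^CE_0\psi(G)\tag{A.6}$$
for all measurable $\psi$ with values in $[0,1]$. Here $E_1,P_1$ refer to $(\Sigma_1,\Sigma_2)$, and $E_0,P_0$ to $(\Sigma_0,\Sigma_0)$.

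In Steps 1 to 3, assume $\tau_N>0$. Put
$$w_j=tD\tau_j,\qquad\Pi=\Pi_{N+1},\qquad\kappa=\mathrm{tr}(\Pi\Sigma),\qquad v_*=\prod_{j=1}^N\tau_j^{N-j+1}.$$
We show that both laws of $G$ have densities governed by $1/v_*$.

*Step 1: a typical set.* Let $\mathcal G$ consist of the positive definite matrices $G$ with
$$\lambda_N(G)\ge\kappa-w_N,\qquad\lambda_j(G)\le\kappa+2w_j\quad(j\le N).$$
Since $\omega_N>0$, both $\Sigma_i$ have rank at least $N$, so $G>0$ almost surely. By (A.2), (A.3) and $\tau_N+\Delta_N\le D\tau_N$, we have $\|G-L_{N+1}-\kappa I\|\lesssim D\tau_N$. Also
$$0\le\lambda_j(L_{N+1})\le\sum_{s=j}^N\|Y^Th_s\|^2\lesssim\tau_j.$$
Hence $P_1(G\notin\mathcal G)\le Ct^{-c}$.

*Step 2: a null density bounded below on $\mathcal G$.* Let $\beta=1-3w_N/\kappa$ if $\kappa>3w_N$, and $\beta=0$ otherwise. Set
$$\Sigma_0=\sum_{j\le N}w_jh_jh_j^T+\beta\,\Pi\Sigma\Pi.$$
Under $P_0$, $G=W+V$ with independent terms $V=Y^T\Pi Y$ and $W=Z^T\Omega Z$. Here $\Omega=\mathrm{diag}(w_1,\dots,w_N)$ and $Z$ is an $N\times N$ standard Gaussian matrix.

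By (A.1), $\|V-\beta\kappa I\|\le w_N$ with probability at least $1/2$ when $t\ge t_0$. Also $V=0$ if $\beta=0$. On this event, for every $G\in\mathcal G$, the matrix $H=G-V$ satisfies $H>0$ and $\lambda_j(H)\le6w_j$ for all $j$.

The polar decomposition $A=OH^{1/2}$ of a square matrix has Jacobian $dA=c_N(\det H)^{-1/2}dH\,dO$ (Muirhead, 1982, Theorem 2.1.14). Applying it to $A=\Omega^{1/2}Z$ shows that $W$ has density
$$f_W(H)=c(\det\Omega)^{-N/2}(\det H)^{-1/2}\int\exp\{-\mathrm{tr}(\Omega^{-1}OHO^T)/2\}\,dO.$$
By Haar invariance we may take $H$ diagonal with $H\le6\Omega$. The trace is then at most $6\|\Omega^{-1/2}O\Omega^{1/2}\|_F^2$.

Restrict the integral to $O=e^S$, where $S$ is skew-symmetric and $|S_{ab}|\le\varepsilon(w_a/w_b)^{1/2}$ for $a>b$. Choose $\varepsilon=\varepsilon(N)$ so small that these are valid local coordinates in which the Haar density is bounded below. All entries of $\Omega^{-1/2}S\Omega^{1/2}$ are at most $\varepsilon$ in modulus. Its exponential, $\Omega^{-1/2}O\Omega^{1/2}$, is therefore bounded. Hence
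$$f_W(H)\ge c\prod_jw_j^{-(N+1)/2}\prod_{a>b}(w_a/w_b)^{1/2}=c\prod_jw_j^{-(N-j+1)}.$$
Averaging over $V$, the density of $G$ under $P_0$ is at least $c(tD)^{-C}/v_*$ on $\mathcal G$.

*Step 3: an alternative density bounded above.* Let $e_j$ denote the $j$-th elementary symmetric polynomial. For $a_1\ge a_2\ge\dots\ge0$,
$$e_j(a)\le\prod_{l\le j}\sum_{s\ge l}a_s\le j!\,e_j(a).$$
The first inequality follows by listing indices in increasing order, and the second by summing successively over distinct indices. Applying $e_j$ to eigenvalues, the Cauchy–Schwarz inequality for compound matrices gives $e_j(\Sigma_1\Sigma_2)^2\le e_j(\Sigma_1^2)e_j(\Sigma_2^2)$. Thus $\prod_{a\le j}\omega_a^2\le j!\prod_{a\le j}\tau_{a(1)}\tau_{a(2)}$. Since $\omega_a\ge\tau_a/D$ and $\tau_{a(i)}\le2\tau_a$, we obtain
$$\min(\omega_j,\tau_{j(1)},\tau_{j(2)})\ge cD^{-2N}\tau_j,\qquad j\le N.\tag{A.7}$$

Reveal the columns $y_1,\dots,y_N$ of $Y$ in order. Suppose that $y_j=\Sigma_i^{1/2}z$ with $z$ standard Gaussian, and put $B=\Sigma_i^{1/2}[y_1,\dots,y_{j-1}]$. For the $a$-th column of $B$, the eigenvalue sum in Lemma A.2 is $\tau_{a(i)}^2$ or $\omega_a^2$. By that lemma, (A.7) and (CW),
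$$\det(B^TB)^{1/2}\ge ct^{-1}D^{-C}\prod_{a<j}\tau_a$$
outside an event of probability at most $Ct^{-c}$. Given the earlier columns, $(y_a^Ty_j)_{a<j}=B^Tz$ has density at most $\det(B^TB)^{-1/2}$.

Condition also on $B^Tz$. Then $\|y_j\|^2$ is a constant plus $\sum_s(a_s\xi_s^2+b_s\xi_s)$, where the $\xi_s$ are independent $N(0,1)$. The numbers $a_1\ge a_2\ge\dots\ge0$ are the eigenvalues of a compression of $\Sigma_i$ to a subspace of codimension $j-1$. By interlacing, $a_*=(\sum_sa_s^2)^{1/2}\ge\tau_{j(i)}$. There are two cases.

- If $a_1\ge a_*/2$, discard the event $|\xi_1+b_1/(2a_1)|<1/t$, which has probability at most $1/t$. A change of variable in $\xi_1$ shows that the remaining part of the law has density at most $2t/a_*$.
- If $a_1<a_*/2$, the characteristic function at $x$ has modulus at most $\prod_s(1+4a_s^2x^2)^{-1/4}\le(1+a_*^2x^2)^{-1}$. Here we used $(1+y)^r\le1+ry$ with $r=4a_s^2/a_*^2\le1$. By Fourier inversion the density is at most $1/a_*$.

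So there is an event $\mathcal A_j$, determined by $y_1,\dots,y_j$, with $P_1(\mathcal A_j^c)\le Ct^{-c}$ and the following property. Given the earlier columns, the law of $(y_a^Ty_j)_{a\le j}$ restricted to $\mathcal A_j$ has density at most $C(tD)^C/\prod_{a\le j}\tau_a$.

Integrate successively for $j=N,\dots,1$. The law of $G$ restricted to $\bigcap_j\mathcal A_j$ has density at most $C(tD)^C/v_*$. With Steps 1 and 2, this proves (A.6).

*Step 4: the case $\tau_N=0$.* Let $r=\mathrm{rank}\,\Sigma<N$. Since $D<\infty$, both $\Sigma_i$ have rank $r$, and hence the same range. Replace $\Sigma_i$ by $\Sigma_i+\varepsilon I$. The ratios in (2.1) equal one for $r<j\le N$, and converge to the original ratios for $j\le r$ as $\varepsilon\to0$.

The matrices $\Sigma_0$ of Step 2 stay bounded, so they converge along a subsequence. Thus (A.6) passes to the limit for continuous $\psi$. It extends to measurable $\psi$ by approximation in $L^1(P_0+P_1)$.

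*Step 5: arbitrary tests.* Rotate both covariance matrices by one Haar matrix $U$. Given $U$, draw $\mu_i$ independently from $N_d(0,\rho I-U\Sigma_iU^T/n_i)$. Do the same under the null with $\Sigma_0$, using one sufficiently large $\rho$. Under both mixtures, the sample means are independent $N_d(0,\rho I)$ vectors independent of $Y$, and the law of $Y$ is invariant under left rotations. The conditional law of the data given $G$ is therefore the same under both.

Let $\psi(G)$ be the conditional rejection probability. Then $E_0\psi\le\alpha$, and $E_1\psi$ is the average power. Take $t=\alpha^{-1/(2C)}$, with $C$ the exponent in (A.6). This bounds the average power by $C\alpha^cD^C$. If $t<t_0$, the bound is trivial after enlarging the constant. Some rotation and means have power no greater than the average. For an invariant test, all of them have the same power. □

***Proof of Corollary 4.1.*** Theorem 4.1 gives (iii). Applied along subsequences, it shows that consistency forces $D_N\to\infty$. Theorem 3.2 then gives (ii). If $D_k\to\infty$, Theorems 3.1 and 3.2 show that (3.1) is consistent when $\alpha\to0$ slowly enough. This completes (i). □

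***Proof of Proposition 4.1.*** All covariance matrices below are padded with zeros, so the laws of $G$ do not depend on $d$. We use two facts.

(a) For a nonzero polynomial $q$, the event $\{\det G>0,\ q(G)=0\}$ has probability zero under every null. Indeed, $G$ is singular if $\mathrm{rank}\,\Sigma<N$, and has a density otherwise.

(b) Let $\Sigma_i$ be projections of ranks at least $\nu_i$ onto independent uniformly distributed subspaces of $\mathbb R^m$. Then the mixture law of $Y$ is absolutely continuous with respect to its law under $\Sigma_1=\Sigma_2=I_m$. Indeed, each $Y_i$ is invariant under left rotations and $Y_i^TY_i$ has a nonsingular Wishart law.

(i) Let $r=N-1$, $\Sigma_1=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$ and $\Sigma_2=\frac12\begin{pmatrix}I_r&I_r\\I_r&I_r\end{pmatrix}$. Then $\omega_r>0$, so $D_r$ is a finite constant. We have $Y_1^T=[Z_1^T,0]$ and $Y_2^T=[Z_2^T,Z_2^T]/\sqrt2$, with $Z_i$ standard Gaussian of size $r\times\nu_i$. Thus $\det G>0$ almost surely. Multiplying the off-diagonal blocks of $G$ by $\sqrt2$ gives the Gram matrix of $[Z_1,Z_2]$, which is singular. Apply (a) to its determinant.

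(ii) Suppose $\nu_1\le k-1$. Take $\Sigma_1=I_{k-1}$ and $\Sigma_2=I_m$ with $m=\max(N,k)$. Then $\omega_k=0<\tau_k$, so $D_k=\infty$. Rotating $Y_1$ within $\mathbb R^m$ does not change the law of $G$. By (b), this law is absolutely continuous with respect to a fixed null law. Vanishing size therefore forces vanishing power.

(iii) Take projections onto complementary subspaces of $\mathbb R^N$ of dimensions $\nu_1$ and $\nu_2$, with orthonormal bases $H_1,H_2$. Almost surely,
$$\det G=\det([H_1,H_2])^2\det G_{11}\det G_{22}>0.$$
By (a), each alternative has a test of size zero and power one. Suppose that one sequence of valid invariant p-values tended to zero under all of them. By dominated convergence, it would do so under the mixture in (b) with $m=N$. Some levels $\alpha_d\to0$ would then give mixture power tending to one, contradicting absolute continuity. □

***Proof of Corollary 5.1.*** Here the constants may also depend on the model. Let $P_i$ project onto the leading $m$-dimensional eigenspace of $\Sigma_i$, and put $M=\Sigma_1^{1/2}\Sigma_2^{1/2}$. Recall that $\lambda_{m+1}(P_1+P_2)=1-\cos\theta$.

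(i) The matrices $P_1M(I-P_2)$ and $(I-P_1)MP_2$ have Frobenius norms at most $(m\lambda_*\delta)^{1/2}\sin\theta$. Also $\|(I-P_1)M(I-P_2)\|_F\le\delta$. Hence
$$\omega_{m+1}\le\|M-P_1MP_2\|_F\le\delta(1+2\sqrt{m\eta}).$$
Since $\Sigma\ge c\lambda_*(P_1+P_2)$, we have $\tau_{m+1}\ge c\lambda_*\sin^2\theta$. Thus $D_{m+1}\ge c\eta/(1+\sqrt\eta)\to\infty$, and Theorem 3.2 applies.

(ii) Now $\delta$ is of order $\sqrt d$. Therefore $\lambda_*\sin^2\theta+\Delta_{m+1}=O(\sqrt d)$ and $\theta\to0$. Also $\Sigma\le\lambda_*(P_1+P_2)/2+CI$.

For fixed $j>m$, it follows that $\tau_j+\Delta_j=O(\sqrt d)$, while $\omega_j\ge c\sqrt d$. For $j\le m$, we have $\tau_j+\Delta_j=O(\lambda_*)$ and $\omega_j\ge s_m(P_1MP_2)\ge c\lambda_*\cos\theta$. So $D_k$ is bounded for every fixed $k$, and Corollary 4.1 applies. □
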